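# Spurious solutions for optimize–then–discretize approximations of an optimal control problem with unmatched stabilizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a control-constrained optimal control problem for a convection–reaction–diffusion equation. Its optimality system is discretized with linear elements and piecewise constant controls. The state and adjoint equations are each stabilized by SUPG or GLS, with parameter $ch_K$, or by CIP, with parameter $ch_\gamma^2$. We prove that, unless the two stabilizations have the same leading part, the method fails to converge uniformly in the diffusion coefficient $\nu$.

For every such pair we construct quasi-uniform meshes of a rectangle and a constant $\theta>0$ with the following property. Fix a reaction coefficient $\kappa\ge1$ and a regularization parameter $\vartheta\le\theta/\kappa^2$. Then, for suitable fixed Lipschitz data, there are at least three discrete solutions whenever $h$ and $\nu/h^2$ are small. Two of them stay a fixed distance from the optimal solution, although both equations are approximated stably and consistently.

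Conversely, on fine meshes, uniqueness and a $\nu$-uniform error bound hold if the leading parts agree, and for every pair if $\vartheta\kappa^2>1/8$.

## 1. Introduction

This work asks whether the state and adjoint equations of a convection-dominated optimal control problem may be stabilized independently. Let $\Omega$ be a bounded Lipschitz polytope in $\mathbb R^2$ or $\mathbb R^3$, and let $f,y_\Omega\in L^2(\Omega)$. We minimize
$$J(y,u)=\tfrac12\|y-y_\Omega\|_{L^2(\Omega)}^2+\tfrac\vartheta2\|u\|_{L^2(\Omega)}^2\tag{1.1}$$
subject to the state equation
$$-\nu\Delta y+\mathbf b\cdot\nabla y+\kappa y=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\tag{1.2}$$
and the control constraints
$$u_a\le u\le u_b\quad\text{a.e. in }\Omega.\tag{1.3}$$
Here $\nu,\kappa,\vartheta>0$ and $u_a<u_b$ are constants, and $\mathbf b\in \mathbf W^{1,\infty}(\Omega)$ is solenoidal.

When $\nu$ is small, both (1.2) and its adjoint need stabilization. If one symmetric stabilization is used for both, as by Becker and Vexler [2], the discrete system characterizes the minimizer of a strictly convex problem. In general, the *optimize–then–discretize* approach loses this structure. Collis and Heinkenschloss [3] analyzed it for SUPG without control constraints, allowing different parameters in the two equations. Local estimates were obtained in [5]. Yan and Zhou [9] studied solvability and error estimates for a streamline diffusion scheme with control constraints. In convex optimization, an inexact adjoint is known to be tolerable when strong convexity dominates the norm of the mismatch [6].

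Our starting point is the work of Allendes, Otárola and Rankin [1]. They allow any combination of the SUPG, GLS, CIP and ES stabilizations for (1.1)–(1.3). They assume that the resulting nonlinear system has a unique solution, and they derive guaranteed error bounds for it. One would expect that, for fixed $\vartheta$, two stable and consistent schemes can always be combined on fine meshes. We show that this is false, and we determine the admissible combinations of SUPG, GLS and CIP.

Call a pair *matched* if both schemes are among SUPG and GLS, or both are CIP, and their parameters agree. For the parameters $ch_K$ and $ch_\gamma^2$, we prove the following.

- **Every unmatched pair has spurious solutions that survive refinement** (Theorem 4.2). They occur on suitable quasi-uniform planar meshes, for fixed data, fixed $\kappa\geq1$ and fixed $\vartheta\le\theta/\kappa^2$, when $h$ and $\nu/h^2$ are small. Their error is bounded below while the consistency error tends to zero. An arbitrarily small difference between the two constants $c$ suffices. The meshes and $\theta$ depend on the pair.
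- **The SUPG–CIP method of [1, §6] is an example**, with $\theta=4\cdot10^{-6}$. It suffices to move every second vertex on one line of a uniform mesh (Section 5).
- **The order $\kappa^{-2}$ is sharp.** If $\vartheta\kappa^2>1/8$, every pair has a unique solution on fine meshes, and its error is bounded by the consistency error uniformly in $\nu$. For matched pairs this holds for every $\vartheta>0$ (Theorem 4.1).

The statement on matched pairs is a perturbation result in the spirit of [3, 9]. We include it to complete the classification.

The mechanism is as follows. On a mesh aligned with the flow, a grid-scale crosswind oscillation is transported without numerical damping. A local defect in the mesh multiplies it by a transmission coefficient that depends on the stabilization. If the coefficients of the two schemes have opposite signs, the discrete adjoint drives the control to amplify the oscillation until the bounds are reached. Transmission coefficients of this kind are classical for difference schemes [8]. We are not aware of an earlier nonconvergence result of this type for optimal control.

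The negative result concerns uniformity in $\nu$, so it does not contradict convergence for fixed $\nu$. It does not cover ES, and we do not claim that the constant $1/8$ is optimal.

Section 2 fixes notation. Section 3 analyzes the stabilized state equation and constructs the meshes. Section 4 treats the optimal control problem, and Section 5 gives an explicit example.

## 2. Preliminaries

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_\infty$ for the supremum norm. For vectors, $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms. For a conforming simplicial mesh $\mathscr T$, let

- $h_K$ and $h_\gamma$ be the diameters of an element $K$ and of an interior edge or face $\gamma$;
- $[\![\cdot]\!]$ be the jump across $\gamma$;
- $\mathbb V$ be the space of continuous piecewise linear functions that vanish on $\partial\Omega$;
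- $\lambda_x$ be the nodal basis function of a vertex $x$;
- $P_0$ be the $L^2$ projection onto piecewise constants;
- $\mathbb U$ be the set of piecewise constant functions that satisfy (1.3).

Finally, $\Pi(v)=\min\{u_b,\max\{u_a,v\}\}$. The constant $C$ never depends on $\nu$ or on the mesh size.

## 3. Analysis of the state equation

### 3.1. Stabilized schemes

Given $q\in L^2(\Omega)$, we seek $y=Gq\in\mathbb V$ such that
$$\nu(\nabla y,\nabla v)+(\mathbf b\cdot\nabla y+\kappa y,v)+\mathcal S(y,q;v)=(q,v)\qquad\forall v\in\mathbb V.\tag{3.1}$$
Let $\tau_K,\tau_\gamma\ge0$, and let $(v,w)_\tau=\sum_K\tau_K(v,w)_K$, with seminorm $\|\cdot\|_\tau$. The stabilizations considered in [1] are
$$\begin{aligned}
\text{SUPG:}\quad&\mathcal S=(\mathbf b\cdot\nabla y+\kappa y-q,\ \mathbf b\cdot\nabla v)_\tau,\\
\text{GLS:}\quad&\mathcal S=(\mathbf b\cdot\nabla y+\kappa y-q,\ \mathbf b\cdot\nabla v+\kappa v)_\tau,\\
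\text{CIP:}\quad&\mathcal S=\textstyle\sum_\gamma\tau_\gamma([\![\mathbf b\cdot\nabla y]\!],[\![\mathbf b\cdot\nabla v]\!])_\gamma,\\
\text{ES:}\quad&\mathcal S=\textstyle\sum_{\gamma=K\cap K'}\tau_\gamma(h_K^2+h_{K'}^2)([\![\partial_ny]\!],[\![\partial_nv]\!])_\gamma .
\end{aligned}$$
We call SUPG and GLS *residual* schemes.

The adjoint scheme is (3.1) with $-\mathbf b$ in place of $\mathbf b$, and with its own stabilization and parameters. We mark its quantities with a tilde, so that its solution operator is $\tilde G$. Let $\tau$ be the largest $\tau_K$ used in either scheme, with $\tau=0$ if neither is residual. We assume throughout that $\kappa\tau\le1$.

**Lemma 3.1 ($L^2$ stability).** *The operator $G$ is well defined, and $y=Gq$ satisfies*
$$(q,y)\ge\kappa\|y\|^2-\tfrac\tau2\|q\|^2,\qquad \|\kappa y-\tfrac12q\|^2\le\left(\tfrac14+\tfrac{\kappa\tau}2\right)\|q\|^2.\tag{3.2}$$
*In particular, $\kappa\|y\|\le2\|q\|$. For residual schemes, $\|\mathbf b\cdot\nabla y\|_\tau\le C\kappa^{-1/2}\|q\|$ with an absolute constant. The same statements hold for $\tilde G$.*

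*Proof.* Put $z=q-\kappa y$. Testing (3.1) with $y$ gives $(z,y)\ge\mathcal S(y,q;y)$. The right side is nonnegative for CIP and ES. It is at least $-\tau\|q\|^2/4$ for GLS and at least $-\tau\|z\|^2/4$ for SUPG. In the last case,
$$\|q\|^2\ge\|z\|^2+2\kappa(z,y)\ge\tfrac12\|z\|^2.$$
This proves the first inequality in (3.2), and hence unique solvability. The second is a rearrangement of the first. The bound on $\mathbf b\cdot\nabla y$ follows from $\mathcal S(y,q;y)\le(q,y)\le2\|q\|^2/\kappa$ and Young's inequality. ∎

Our negative results concern the parameters
$$\tau_K=ch_K\quad\text{(SUPG, GLS)},\qquad \tau_\gamma=ch_\gamma^2\quad\text{(CIP)},\qquad c>0.\tag{3.3}$$
These are the usual choices when $|\mathbf b|=1$ and convection dominates.

### 3.2. Meshes with a defect

For the rest of Section 3 we assume (3.3) and take
$$\Omega=(-1,1)\times(0,1),\qquad \mathbf b=(1,0),\qquad h=1/n,\qquad \nu\le h^2,$$
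where $n\ge8$ is a multiple of four. We set $\rho=h+\nu/h^2$. The *leading part* of the stabilization is
$$E(y,v)=c\sum_Kh_K(\partial_1y,\partial_1v)_K\quad\text{or}\quad E(y,v)=c\sum_\gamma h_\gamma^2([\![\partial_1y]\!],[\![\partial_1v]\!])_\gamma,$$
for residual schemes and for CIP, respectively.

A *defect* is a conforming triangulation of $Q=[-1,1]^2$ with two properties:

- its vertices on the vertical sides are exactly the four corners and $(\pm1,0)$;
- each triangle with an edge on a vertical side also has an edge on a horizontal side.

We extend a defect to $[-n,n]\times[-1,1]$. For $x_1\ge1$ we use unit squares, cut by the diagonals from $(i,\pm1)$ to $(i+1,0)$. For $x_1\le-1$ we use their mirror images. We scale this mesh by $h$, translate it to $[-1,1]\times[0,2h]$, and reflect it successively across $x_2=2h,4h,\dots$.

The result is a mesh $\mathscr T_h$ of $\Omega$ made of $n/2$ *strips*. For a fixed defect, these meshes form a shape-regular, quasi-uniform family. In this section, constants may depend on the defect, the scheme and $\kappa$.

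Let $E_Q$ be the form $E$ on the defect, using only edges interior to $Q$ in the case of CIP. If $v$ is continuous and piecewise linear with $E_Q(v,v)=0$, then $\partial_1v$ is constant. Hence
$$E_Q(v,v)=0\ \text{ and }\ v=0\text{ on both vertical sides}\quad\Longrightarrow\quad v=0.\tag{3.4}$$

Let $\mathbb V_Q$ consist of the continuous piecewise linear functions on the defect that vanish on the horizontal sides. Write $v_\pm=v(\pm1,0)$ and define
$$k(z,v)=(\partial_1z,v)_Q+E_Q(z,v)+\tfrac23z_-v_-,\qquad z,v\in\mathbb V_Q.$$
Integration by parts gives
$$(\partial_1z,v)_Q+(z,\partial_1v)_Q=\tfrac23(z_+v_+-z_-v_-).\tag{3.5}$$
Thus $k(v,v)=\frac13(v_-^2+v_+^2)+E_Q(v,v)$, and $k$ is positive definite by (3.4). We define the *transmission coefficient* by
$$r=z_+,\qquad\text{where } z\in\mathbb V_Q \text{ solves }\ k(z,v)=\tfrac23v_-\quad\forall v\in\mathbb V_Q.\tag{3.6}$$

Reversing the flow does not change $r$. Indeed, by (3.5), the corresponding problem for $-\mathbf b$ is $k(v,z')=\frac23v_+$. Therefore $\frac23z'_-=k(z,z')=\frac23z_+$.

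### 3.3. Stability in the maximum norm

We divide (3.1) by $h$ and write it in the nodal basis as $(A+R)y=F$. Here $A$ is the matrix of $h^{-1}[(\partial_1y,v)+E(y,v)]$. Its entries are bounded, and those of $R$ are $O(h+\nu/h)=O(h)$. Both matrices couple only vertices at distance $O(h)$.

We group nodal values into columns. For $1\le|i|\le n$, the vector $y_i\in\mathbb R^{n-1}$ contains the values at $(ih,jh)$ for $0<j<n$. In particular, $y_{\pm n}=0$. The vector $y_0$ contains the values at the interior vertices with $|x_1|<h$. We also set
$$\|q\|_{1,\infty}=\int_{-1}^1\|q(x_1,\cdot)\|_{L^\infty(0,1)}\,dx_1 .$$

**Lemma 3.2 (maximum norm stability).** *If $(A+R)y=F$ for any vector $F$, then $\|y\|_\infty\le C\sum_i|F_i|_\infty$. Consequently,*
$$\|Gq\|_\infty\le C_0\|q\|_{1,\infty}.\tag{3.7}$$

*Proof.* Put $d_i=y_{i+1}-y_i$ for $-n\le i\le-2$ and for $1\le i\le n-1$. Define
$$X(y)=|y_0|+\sum_i|d_i|,\qquad \|F\|_1=\sum_i|F_i|,\qquad N^2=h\sum_i|y_i|^2+h^{-1}E(y,y).$$
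The boundary conditions give $\max_i|y_i|\le X(y)$. We first bound $X(y)$ and then localize in $x_2$.

**Step 1.** Testing with $y$ and using $\kappa\tau\le1$ gives
$$N^2\le C\|F\|_1X(y).\tag{3.8}$$
Since $\|Ry\|_1\le Ch\sum_i|y_i|\le CN$, we also have $\|Ay\|_1\le C(\|F\|_1+N)$.

Outside the defects, every triangle has a horizontal edge, and $h\partial_1y$ on the triangle is the increment of $y$ along that edge. Two triangles of one row that are based on consecutive horizontal edges of the same line have a common neighbor. Thus, for both types of stabilization and on each half of $\Omega$,
$$\sum_i|d_{i+1}-d_i|^2\le Ch^{-1}E(y,y).\tag{3.9}$$

**Step 2.** We consider the right half; the left half is treated in the same way. For $3\le i\le n-2$,
$$(Ay)_i=(Ld)_i:=\sum_{|m|\le2}L_md_{i+m}.$$
The matrices $L_m$ do not depend on $i$, and they have uniformly bounded entries and bandwidth.

If $d_i$ is independent of $i$, the stabilization contributes nothing, by periodicity. The convective term then gives
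$$\sum_mL_m=M:=\tfrac16\operatorname{tridiag}(1,4,1)\ge\tfrac13I.\tag{3.10}$$

Let $L(z)=\sum_mL_mz^m$. On the infinite periodic extension of the right half, convection is skew-symmetric and (3.9) holds for finitely supported $y$. Parseval's identity therefore yields
$$\operatorname{Re}\big[(z-1)L(z)v\cdot\bar v\big]\ge C^{-1}|z-1|^4|v|^2,\qquad |z|=1.$$
By (3.10), we also have $|L(z)v|\ge(\frac13-C|z-1|)|v|$.

Together, these inequalities bound $L(z)^{-1}$ on the unit circle, uniformly in $n$. By a Neumann series, the bound extends to a fixed annulus. The Laurent coefficients of $L(z)^{-1}$ therefore decay geometrically, and
$$\sum_{i\in\mathbb Z}|d_i|\le C\sum_{i\in\mathbb Z}|(Ld)_i|\quad\text{for every finitely supported }d.\tag{3.11}$$

**Step 3.** By (3.9) and (3.10), $|Md_i-(Ay)_i|\le CN$ for $3\le i\le n-2$. Using (3.9) again for the remaining indices, we get
$$\max_i|d_i|\le C(\|F\|_1+N).$$
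Extend $d$ by zero outside the right half. Then $(Ld)_i$ equals $(Ay)_i$ or zero, except at a bounded number of indices. Hence (3.11) gives $\sum_i|d_i|\le C(\|F\|_1+N)$.

Equivalence of norms on each defect, based on (3.4), gives $|y_0|\le C(|y_{-1}|+|y_1|+N)$. Thus $X(y)\le C(\|F\|_1+N)$. With (3.8), we conclude that
$$X(y)\le C\|(A+R)y\|_1\qquad\forall y\in\mathbb V.\tag{3.12}$$

**Step 4.** We use exponential weights, as in the argument of Combes and Thomas [4]. For $t\in[0,1]$ and $0<a\le1$, let $W$ multiply the value at each vertex $x$ by $e^{-a|x_2-t|/h}$.

Conjugation by $W$ changes each entry of $A$, $R$ and $L_m$ by a factor $1+O(a)$. We use the representation by $L$ where it is valid, and the bound $\max_i|v_i|\le X(v)$ in the boundedly many other columns. This gives
$$\big\|\big[(A+R)-W(A+R)W^{-1}\big]v\big\|_1\le CaX(v)\qquad\forall v\in\mathbb V.$$
Apply (3.12) to $Wy$, with $a$ fixed small enough to absorb this term. Then
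$$X(Wy)\le C\|WF\|_1\le C\sum_i|F_i|_\infty .$$
Choosing $t$ as the height of a vertex at which $|y|$ is maximal proves the first claim.

For the load in (3.1), the entry of $F$ at $x$ is bounded by $Ch^{-1}\int_{\operatorname{supp}\lambda_x}|q|$. This proves (3.7). ∎

### 3.4. The limit problem

Let $\zeta(x_2)$ be the piecewise linear function with $\zeta(jh)=\sin(j\pi/2)$, and let $\sigma=\operatorname{sign}\zeta$. Thus $\sigma=\pm1$ on alternate strips. For a function $g$ of $x_1$, let $Y=T_rg$ solve
$$Y'+\kappa Y=g\ \text{ in }(-1,0)\cup(0,1),\qquad Y(-1)=0,\qquad Y(0^+)=rY(0^-).$$

**Lemma 3.3 (oscillatory data).** *Let $g$ have bounded variation, and let $\xi=\zeta$ or $\xi=\frac23\sigma$. Then, with $C$ depending also on $g$,*
$$|G(g\xi)-(T_rg)\zeta|\le C\left(\rho+e^{-\operatorname{dist}(x_1,\{0,1\})/(Ch)}\right)\quad\text{in }\Omega .$$

*Proof.* **Step 1.** The derivative $\partial_1v$ does not jump across horizontal edges, so (3.1) is a sum of contributions from the strips. Solve (3.1) on the first strip with zero boundary values, and extend the solution by odd reflections. At a vertex shared by two strips, the two contributions cancel. The extension is therefore $y=G(g\xi)$.

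It suffices to study the first strip. We now let $y_i$ be the scalar value at $(ih,h)$, with basis function $\lambda_i$, and put $d_i=y_{i+1}-y_i$. Lemma 3.2 gives $|y|\le C$.

For functions that vanish on the boundary of the strip, $\partial_1v=0$ on every triangle with a horizontal edge on that boundary. The form associated with $A$ is therefore, after rescaling the defect,
$$(\partial_1y,v)_Q+E_Q(y,v)+\sum_id_i\left[\tfrac13(v_i+v_{i+1})+e(v_{i+1}-v_i)\right].\tag{3.13}$$
The sum runs over $-n\le i\le-2$ and $1\le i\le n-1$. Here $e=\sqrt2c$ for residual schemes, and $e=(2+4\sqrt2)c$ for CIP.

**Step 2.** Define the flux $\Phi_i=y_i+\frac12(1-3e)d_i$. For $2\le|i|\le n-1$, we have $(\xi,\lambda_i)=(\zeta,\lambda_i)=\frac23h^2$ and $(\xi,\partial_1\lambda_i)=0$. The equation at vertex $i$ thus reads
$$\Phi_i-\Phi_{i-1}=h\big(g(ih)-\kappa\Phi_i\big)+\epsilon_i,\tag{3.14}$$
where
$$|\epsilon_i|\le Ch\Big(\operatorname*{osc}_{[(i-1)h,(i+1)h]}g+|d_{i-1}|+|d_i|+\rho\Big).$$
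The right side of (3.14) is $O(h)$. The left side equals $\frac12(1+3e)d_{i-1}+\frac12(1-3e)d_i$. Hence
$$d_{i-1}=\frac{3e-1}{3e+1}\,d_i+O(h).$$
It follows that
$$|d_i|\le C\big(h+\exp(-m_i/C)\big),\tag{3.15}$$
where $m_i$ is the number of steps from $i$ to the right end of its half. Consequently,
$$\sum_i|\epsilon_i|\le C\rho,\qquad \Phi_{-n}=O(h),\qquad d_1=O(h).$$

**Step 3.** The sum in (3.13) contributes $(\frac13+e)d_{-2}=\frac23(y_{-1}-\Phi_{-2})$ to the equation at vertex $-1$. It contributes $O(h)$ at vertex $1$. The equations in the defect are therefore
$$k(y,v)=\tfrac23\Phi_{-2}v_-+O(h)\|v\|_\infty\qquad\forall v\in\mathbb V_Q.$$
By (3.6), $\Phi_1=r\Phi_{-2}+O(h)$.

Now (3.14) is the implicit Euler scheme for $T_rg$, with perturbations of total size $O(\rho)$. Thus $\Phi_i=(T_rg)(ih)+O(\rho)$. Between columns $i$ and $i+1$ we have $y=\Phi_i\zeta+O(|d_i|)$, so (3.15) proves the claim outside the defect. Inside the defect, it follows from $|y|\le C$. ∎

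Let $w(x_2)$ be the $L^2(0,1)$ projection of $1$ onto the continuous piecewise linear functions on the grid $\{jh\}$ that vanish at $0$ and $1$. Then $w\to1$ in $L^2(0,1)$, and its nodal values satisfy $(Mw)_j=1$.

The numbers $s_j=1-w_j$ satisfy $4s_j=-s_{j-1}-s_{j+1}$ and $s_0=s_n=1$. Considering the largest interior value of $|s_j|$ gives
$$\tfrac12\le w_j\le\tfrac32,\qquad 0<j<n.\tag{3.16}$$

**Lemma 3.4 (smooth data).** *Let $\varphi\in C_c^\infty((-1,0)\cup(0,1))$. For small $h$, and with $C$ depending also on $\varphi$,*
$$\|G(\varphi'+\kappa\varphi)-\varphi w\|_\infty\le C\rho .$$

*Proof.* Let $v\in\mathbb V$ interpolate $\varphi w$, so that $\|v-\varphi w\|_\infty\le Ch$. For small $h$, it vanishes near the defects and near $x_1=\pm1$.

By (3.10), every entry of $(Av)_i$ is $h\varphi'(ih)+O(h^2)$. Every entry of $(Rv)_i$ is $h\kappa\varphi(ih)+O(h\rho)$. Every entry of the load $F_i$ is $h(\varphi'+\kappa\varphi)(ih)+O(h^2)$. In the last two statements, the terms containing $\tau_K\partial_1\lambda_x$ are integrated by parts, since $\tau_K$ is constant outside the defects.

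The residual of $v$ thus has entries $O(h\rho)$, and Lemma 3.2 concludes the proof. ∎

**Remark 3.5 (adjoint equation).** The reflection $x_1\mapsto-x_1$ turns the adjoint scheme into a state scheme for the mirrored defect. Hence (3.7) holds for $\tilde G$, after enlarging $C_0$. Lemma 3.4 holds with $-\varphi'$ in place of $\varphi'$. Lemma 3.3 holds with $\{-1,0\}$ in place of $\{0,1\}$, and with $T_rg$ replaced by the solution $P=\tilde T_{\tilde r}g$ of
$$-P'+\kappa P=g,\qquad P(1)=0,\qquad P(0^-)=\tilde rP(0^+).$$
Since reversing the flow does not change (3.6), $\tilde r$ is given by (3.6) with $\tilde E_Q$ in place of $E_Q$.

### 3.5. Construction of the defects

**Theorem 3.6 (opposite transmission).** *For every unmatched pair of schemes with parameters (3.3), there is a defect such that $r\tilde r<0$.*

*Proof.* We use the fact that a real matrix with positive definite symmetric part has positive determinant.

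**Step 1. At least one scheme is CIP.** Cut off the four corners of $Q$ along the segments from $(\pm1,0)$ to $(0,\pm1)$. Join these four points to $(0,s)$, where $0\le s<1$. Put $\alpha=1/(1-s)$, $\beta=1/(1+s)$ and $v_0=v(0,s)$.

For $v\in\mathbb V_Q$, the derivative $\partial_1v$ vanishes on the corner triangles. On the two upper inner triangles it equals $\alpha v_0-v_-$ and $v_+-\alpha v_0$. On the lower ones, $\beta$ replaces $\alpha$.

In the order $(-,0,+)$, with rows corresponding to test functions, the matrix of $k$ is
$$\mathsf K=\begin{pmatrix}\frac13+e_1&\frac13-e_2&e_4\\-\frac13-e_2&e_3&\frac13-e_2\\ e_4&-\frac13-e_2&\frac13+e_1\end{pmatrix},\qquad\text{so}\qquad r=\frac23\,\frac{(e_2+\frac13)^2-e_3e_4}{\det\mathsf K}.\tag{3.17}$$

For a residual scheme, put $t_+=\sqrt2c$ and $t_-=c\max\{\sqrt2,1+s\}$. Then
$$e_1=\frac{t_+}{2\alpha}+\frac{t_-}{2\beta},\qquad e_2=\frac{t_++t_-}2,\qquad e_3=t_+\alpha+t_-\beta,\qquad e_4=0.\tag{3.18}$$
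Hence $r>0$ for every $s$.

For CIP, each squared jump has weight $ch_\gamma^3$. Summing over the eight interior edges gives
$$\begin{aligned}
e_4&=c(2+6s^2),\qquad e_1=4\sqrt2c+e_4,\\
e_2&=c\big[2\sqrt2(\alpha+\beta)+4+4s^2\big],\\
e_3&=c\big[4\sqrt2(\alpha^2+\beta^2)+8+2(1+s^2)^{3/2}(\alpha-\beta)^2\big].
\end{aligned}\tag{3.19}$$
The function $\Gamma(s)=(\sqrt{e_3e_4}-e_2)/c$ is continuous and independent of $c$. By (3.17), $r$ has the sign of $\frac13-c\Gamma(s)$. Moreover,
$$\Gamma(0)<0,\qquad \Gamma(s)/\alpha\to 8\cdot2^{1/4}-2\sqrt2>0\quad\text{as }s\to1.$$
Thus $\Gamma$ takes every positive value.

If exactly one scheme is CIP, we choose $s$ so that its coefficient is negative. If both are CIP, then $c\ne\tilde c$, and we choose $s$ so that $\frac13$ lies strictly between $c\Gamma(s)$ and $\tilde c\,\Gamma(s)$.

**Step 2. Both schemes are residual, with $c\ne\tilde c$.** Let $0<\varepsilon<\eta\le\frac1{30}$ and $-\frac52\eta<t<1$. Consider the vertices
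$$\begin{gathered}
V_\pm=(\pm1,0),\quad V_1=(0,0),\quad V_2=(0,\tfrac23),\quad V_3=(2\eta,\tfrac12),\quad V_4=(3\eta,\tfrac56),\\
U=(-\varepsilon,1),\qquad D_1=(\varepsilon-4\eta,-1),\qquad D_2=(t,-1).
\end{gathered}$$
The defect consists of four corner triangles and the following positively oriented triangles:
$$\begin{gathered}
V_-V_1U,\quad V_-D_1V_1,\quad V_1V_2U,\quad V_1D_1V_3,\quad V_1V_3V_2,\quad D_1D_2V_3,\\
K_1=V_2V_4U,\quad K_2=V_2V_3V_4,\quad K_3=V_3D_2V_4,\quad V_4D_2V_+,\quad V_4V_+U.
\end{gathered}$$
On a positively oriented triangle $K$ with vertices $a,b,d$, we have
$$2|K|\,\partial_1v=v(a)(b_2-d_2)+v(b)(d_2-a_2)+v(d)(a_2-b_2).\tag{3.20}$$

We fix $\eta,t$ and let $\varepsilon\to0$. Only $V_1V_2U$ and $V_1D_1V_3$ degenerate. On them, (3.20) equals
$$v(V_2)-\tfrac13v(V_1)\qquad\text{and}\qquad v(V_3)-\tfrac32v(V_1).$$
The form $E_Q$ penalizes these two quantities with weights of order $1/\varepsilon$.

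The form $k$ is positive definite uniformly in $\varepsilon$. Indeed, it controls $v_\pm$ directly, $v(V_1)$ through $V_-V_1U$, and $v(V_4)$ through $V_4V_+U$. The penalties control the other two values. Hence the solutions of (3.6) are bounded, and their penalized quantities tend to zero.

Their nodal values therefore converge to those of the solution of (3.6) with trial and test space spanned by
$$\lambda_{V_-},\qquad \psi=\lambda_{V_1}+\tfrac13\lambda_{V_2}+\tfrac32\lambda_{V_3},\qquad\lambda_{V_4},\qquad\lambda_{V_+}.$$
In this limit problem, $\varepsilon=0$ and the two degenerate triangles are omitted. Its matrix $\mathsf K_0$ is tridiagonal and positive definite, so
$$\lim_{\varepsilon\to0}r=-\frac23\,\frac{k(\lambda_{V_-},\psi)\,k(\psi,\lambda_{V_4})\,k(\lambda_{V_4},\lambda_{V_+})}{\det\mathsf K_0}.$$
The first and third factors in the numerator are negative. Indeed, by (3.20), on the triangles involved the trial function decreases in $x_1$, while the test function is nonnegative and increases.

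For the middle factor, (3.20) gives the following values.

| | $2\lvert K\rvert$ | $2\lvert K\rvert\,\partial_1\psi$ | $2\lvert K\rvert\,\partial_1\lambda_{V_4}$ |
|---|---|---|---|
| $K_1$ | $\eta$ | $-1/18$ | $1/3$ |
| $K_2$ | $5\eta/6$ | $5/36$ | $1/6$ |
| $K_3$ | $(2t+5\eta)/6$ | $-11/4$ | $3/2$ |

Consequently,
$$k(\psi,\lambda_{V_4})=-\frac49+c\,\Xi,\qquad \Xi=\frac{h_{K_2}}{72\eta}-\frac{h_{K_1}}{108\eta}-\frac{99\,h_{K_3}}{16t+40\eta}.$$

Since $h_{K_1}=\frac13\le h_{K_2}$, we have $\Xi\to+\infty$ as $\eta\to0$ with $t=\frac12$. For fixed $\eta$, we have $\Xi\to-\infty$ as $t\downarrow-\frac52\eta$. We may therefore choose $\eta,t$ so that $\frac49$ lies strictly between $c\,\Xi$ and $\tilde c\,\Xi$. The limits of $r$ and $\tilde r$ then have opposite signs, and any sufficiently small $\varepsilon$ gives the required defect. ∎

## 4. Optimal control problem

Let $(\bar y,\bar u)$ be the unique solution of (1.1)–(1.3). It is characterized by $\bar u=\Pi(-\bar p/\vartheta)$, where $\bar p\in H_0^1(\Omega)$ solves
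$$-\nu\Delta\bar p-\mathbf b\cdot\nabla\bar p+\kappa\bar p=\bar y-y_\Omega.$$
The scheme of [1, §4] seeks $(y_h,p_h,u_h)\in\mathbb V\times\mathbb V\times\mathbb U$ such that
$$y_h=G(f+u_h),\qquad p_h=\tilde G(y_h-y_\Omega),\qquad (p_h+\vartheta u_h,v-u_h)\ge0\quad\forall v\in\mathbb U.\tag{4.1}$$

Equivalently, $u_h$ is a fixed point of the continuous map
$$\Psi(u)=\Pi\big(-P_0\,p(u)/\vartheta\big),\qquad p(u)=\tilde G\big(G(f+u)-y_\Omega\big).$$
A solution always exists, by Brouwer's theorem.

We define the *consistency error* by applying each discretization to the exact solution:
$$\mathcal E=\|\bar y-G(f+\bar u)\|+\|\bar p-\tilde G(\bar y-y_\Omega)\|+\|\bar p-P_0\bar p\|.$$

### 4.1. Uniqueness and error estimate

In this subsection, the domain, the field $\mathbf b$, the mesh and $\nu$ are arbitrary. The parameters need only be nonnegative and satisfy $\kappa\tau\le1$.

**Theorem 4.1 (sufficient conditions).** *For any pair among SUPG, GLS, CIP and ES, let*
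$$\vartheta_*=\frac1{8\kappa^2}+\frac\tau{2\kappa}.$$
*For a matched pair one may take instead $\vartheta_*=C_1\tau/\kappa$, where $C_1$ is an absolute constant. If $\vartheta>\vartheta_*$, then (4.1) has a unique solution, and*
$$\|\bar u-u_h\|+\|\bar y-y_h\|+\|\bar p-p_h\|\le \frac{C(\kappa,\vartheta)}{\vartheta-\vartheta_*}\,\mathcal E.\tag{4.2}$$

*Proof.* The first two steps show that
$$(\tilde GGq,q)\ge-\vartheta_*\|q\|^2\qquad\forall q\in L^2(\Omega).\tag{4.3}$$

**Step 1.** Consider an arbitrary pair, and let $\tilde G^{\mathsf T}$ be the Hilbert adjoint of $\tilde G$. Write
$$\kappa Gq=\tfrac12q+m+d,\qquad\kappa\tilde G^{\mathsf T}q=\tfrac12q+m-d.$$
By (3.2) and the parallelogram law, $\|m\|^2+\|d\|^2\le(\frac14+\frac{\kappa\tau}2)\|q\|^2$. Also, $\|\frac12q+m\|^2+\|m\|^2\ge\frac18\|q\|^2$. Hence
$$\kappa^2(\tilde GGq,q)=\|\tfrac12q+m\|^2-\|d\|^2\ge-\left(\tfrac18+\tfrac{\kappa\tau}2\right)\|q\|^2.$$
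The constant $1/8$ is classical for products of symmetric positive contractions [7].

**Step 2.** For a matched CIP pair, $\tilde G=G^{\mathsf T}$ and (4.3) is immediate. For a matched residual pair, put $y=Gq$ and $p=\tilde Gy$. Testing the state scheme with $p$ and the adjoint scheme with $y$ gives
$$(q,p)=\|y\|^2+\mathcal S(y,q;p)-\tilde{\mathcal S}(p,y;y).$$
The terms $(\mathbf b\cdot\nabla y,\mathbf b\cdot\nabla p)_\tau$ cancel. By Lemma 3.1 and $\tau\le\sqrt{\tau/\kappa}$, each remaining stabilization term is bounded by $C\sqrt{\tau/\kappa}\,\|q\|\|y\|$. Young's inequality gives (4.3).

**Step 3.** If $d$ is the difference of two discrete controls solving (4.1), their variational inequalities give $\vartheta\|d\|^2+(\tilde GGd,d)\le0$. Thus $d=0$.

Now let $\hat u=\Pi(-P_0\bar p/\vartheta)\in\mathbb U$. It satisfies
$$\vartheta\|\bar u-\hat u\|\le\|\bar p-P_0\bar p\|,\qquad(\bar p+\vartheta\hat u,u_h-\hat u)\ge0.$$
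We add the second inequality to (4.1) with $v=\hat u$ and use (4.3). This yields
$$(\vartheta-\vartheta_*)\|u_h-\hat u\|\le\|\bar p-p(\hat u)\|.$$
The triangle inequality and $\|G\|,\|\tilde G\|\le2/\kappa$ now give (4.2). ∎

### 4.2. Spurious solutions

We return to the setting of Section 3.2, with $u_a=-1$ and $u_b=1$. Recall that $\rho=h+\nu/h^2$.

**Theorem 4.2 (nonuniqueness and nonconvergence).** *Consider an unmatched pair with parameters (3.3). Using Theorem 3.6, choose a defect and $\omega\in(0,1]$ such that $r\tilde r\le-\omega$. Fix*
$$\kappa\ge1,\qquad0<\vartheta\le\frac{\omega^2}{100\kappa^2},\qquad\delta=\frac\omega{5\kappa}.$$
*Then there are Lipschitz functions $f,y_\Omega$ of $x_1$ and a number $\rho_0>0$, all independent of $h$ and $\nu$, with the following properties.*

1. *If $\rho\le\rho_0$, then (4.1) has at least three solutions on $\mathscr T_h$. Two of them satisfy*
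$$\|\bar u-u_h^\pm\|\ge\sqrt{\delta/2},\qquad\|\bar y-y_h^\pm\|\ge\tfrac\delta{10}\sqrt{\delta/2}.\tag{4.4}$$
2. *The consistency error $\mathcal E$ tends to zero as $\rho\to0$.*

*Proof.* We construct two disjoint convex sets of controls, each invariant under $\Psi$. Put $\mu=\omega^2/(100\kappa^2)$, so that $\vartheta\le\mu$.

**Step 1. Response to an oscillating control.** Let $\chi$ be the indicator function of $(-\delta,0)$, and set
$$Y=\tfrac32T_r\chi,\qquad P=\tilde T_{\tilde r}Y.$$
On $(-\delta,0)$, the function $Y$ increases from $0$ to $m=\frac3{2\kappa}(1-e^{-\kappa\delta})$. Since $\kappa\delta\le\frac15$, we have $Y(x_1)\ge1.35(x_1+\delta)$ there. On $(0,1)$, we have $Y=rme^{-\kappa x_1}$.

For $-\delta<x_1<0$, it follows that
$$P(x_1)=r\tilde r\,m\,e^{\kappa x_1}\frac{1-e^{-2\kappa}}{2\kappa}+\int_{x_1}^0e^{-\kappa(t-x_1)}Y(t)\,dt.$$
Here $e^{\kappa x_1}\ge0.8$ and $(1-e^{-2\kappa})/2\ge0.43$. Hence
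$$P\le m\left(\delta-0.344\,\frac\omega\kappa\right)=-0.144\,\frac{m\omega}\kappa\le-3.8\mu\quad\text{on }(-\delta,0).\tag{4.5}$$

**Step 2. Choice of the data.** With $C_0$ from (3.7), fix $0<\ell<\delta/8$ such that
$$48C_0^2\ell\le\mu/8,\qquad24C_0\ell\le\delta/20.$$
Let $Z\subset(-1,1)$ be the set of points at distance less than $\ell$ from $\{-1,-\delta,0,1\}$. Put $\Lambda=6(\|P\|_\infty+2\mu)$.

Choose $\varphi\in C_c^\infty((-1,-\delta)\cup(0,1))$ with $0\le\varphi\le\Lambda$, and with $\varphi=\Lambda$ outside $Z\cup(-\delta,0)$. Define
$$f=\min\{1,\varphi/\vartheta\},\qquad y_\Omega=\varphi'-\kappa\varphi .$$

**Step 3. Two invariant sets.** Let $h<\ell$. Call an element *free* if it meets $Z\times(0,1)$. All elements of the defects are free. Every element that is not free is of one of two kinds:

- *inner*, if it lies in $\{-\delta<x_1<0\}$, where $f=\varphi=0$;
- *outer*, if $f=1$ and $\varphi=\Lambda$ on it.

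Define the nonempty compact convex sets
$$\mathcal K^\pm=\{u\in\mathbb U:\ u=\pm\sigma\text{ on inner elements},\ u=-1\text{ on outer elements}\}.$$

For $u\in\mathcal K^\pm$, the function $q=f+u\mp\chi\sigma$ is bounded by $2$ and vanishes outside the free elements. Hence $\|q\|_{1,\infty}\le24\ell$. By (3.7),
$$\|Gq\|_\infty\le\delta/20,\qquad\|\tilde GGq\|_\infty\le\mu/8.\tag{4.6}$$

Lemma 3.3 gives $\|G(\chi\sigma)-Y\zeta\|_{1,\infty}\le C\rho$. We decompose
$$p(u)=\pm\tilde G(Y\zeta)\pm\tilde G\big(G(\chi\sigma)-Y\zeta\big)+\tilde G(-y_\Omega)+\tilde GGq.$$
We apply Remark 3.5 to the first three terms. On inner and outer elements, this yields
$$|p(u)\mp P\zeta-\varphi w|\le\frac\mu8+C\big(\rho+e^{-\ell/(Ch)}\big)\le\frac\mu5,\tag{4.7}$$
provided $\rho\le\rho_0$ with $\rho_0$ small. The bound is uniform over $u\in\mathcal K^\pm$.

On an inner element, the mean of $|\zeta|$ is $\frac13$ or $\frac23$. By (4.5) and (4.7),
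$$\pm\sigma P_0p(u)\le-\tfrac{3.8}3\mu+\tfrac15\mu<-\vartheta .$$
Thus $\Psi(u)=\pm\sigma$ there.

On an outer element, the mean of $w$ is at least $\frac16$, by (3.16). Hence
$$P_0p(u)\ge\tfrac16\Lambda-\|P\|_\infty-\tfrac15\mu>\vartheta ,$$
and $\Psi(u)=-1$ there.

We have shown that $\Psi(\mathcal K^\pm)\subset\mathcal K^\pm$. Brouwer's theorem provides solutions $u_h^\pm\in\mathcal K^\pm$.

**Step 4. A third solution and the lower bounds.** Since $n$ is a multiple of four, the reflection $x_2\mapsto1-x_2$ preserves the mesh and changes the sign of $\sigma$. It also preserves the data. Hence $\Psi$ maps even controls to even controls, and Brouwer's theorem gives an even solution.

The rectangle $D=(-\frac34\delta,-\frac14\delta)\times(0,1)$ is covered by inner elements. So $u_h^\pm=\pm\sigma$ on $D$, and the three solutions are distinct.

By uniqueness, $\bar u$ and $\bar y$ are even, and hence orthogonal to $\sigma$ on $D$. Therefore
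$$\pm(u_h^\pm-\bar u,\sigma)_D=|D|=\delta/2.$$
On $D$ we have $Y\ge\delta/3$, and the mean of $|\zeta|$ is $\frac12$. Lemma 3.3 and (4.6) give, after decreasing $\rho_0$,
$$\pm(y_h^\pm-\bar y,\sigma)_D\ge\left(\tfrac\delta6-\tfrac\delta{20}-C\rho\right)|D|\ge\tfrac\delta{10}|D|.$$
The Cauchy–Schwarz inequality yields (4.4).

**Step 5. Consistency.** The control $u^0=-f=\Pi(-\varphi/\vartheta)$ has exact state zero. Let $p^0$ be its exact adjoint state. Then
$$(-\nu\Delta-\partial_1+\kappa)(p^0-\varphi)=\nu\varphi''.$$
The maximum principle gives
$$|p^0-\varphi|\le\frac\nu\kappa\|\varphi''\|_\infty+\Lambda\left(e^{-x_2\sqrt{\kappa/\nu}}+e^{-(1-x_2)\sqrt{\kappa/\nu}}\right).$$
Thus $p^0\to\varphi$ in $L^2(\Omega)$ as $\nu\to0$.

We add the variational inequalities that characterize $\bar u$ and $u^0$, and use $(\bar p-p^0,\bar u-u^0)=\|\bar y\|^2\ge0$. This gives $\vartheta\|\bar u-u^0\|\le\|p^0-\varphi\|$. The exact solution operators have norm at most $1/\kappa$, so
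$$f+\bar u\to0,\qquad\bar y\to0,\qquad\bar p\to\varphi\qquad\text{in }L^2(\Omega).$$

By Remark 3.5, $\tilde G(-y_\Omega)\to\varphi$ in $L^2(\Omega)$ as $\rho\to0$. Also, $P_0\varphi\to\varphi$. Since $G$, $\tilde G$ and $P_0$ are uniformly bounded, all three terms of $\mathcal E$ tend to zero. ∎

We can now classify the pairs. A *configuration* consists of fixed $\Omega,\mathbf b,\kappa,\vartheta,u_a,u_b,f,y_\Omega$, a quasi-uniform sequence of meshes with mesh size tending to zero, and a corresponding sequence of positive diffusion coefficients.

**Corollary 4.3 (classification).** *For a pair among SUPG, GLS and CIP with parameters (3.3), the following are equivalent.*

1. *The pair is matched.*
2. *In every configuration, (4.1) has a unique solution on all sufficiently fine meshes.*
3. *In every configuration with $\mathcal E\to0$, the $L^2$ errors of every sequence of discrete solutions tend to zero.*

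*Proof.* For a matched pair, $C_1\tau/\kappa\to0$, so Theorem 4.1 gives statements 2 and 3. For an unmatched pair, Theorem 4.2 with $\nu=h^3$ contradicts both. ∎

**Remark 4.4 (perturbed data).** The inequalities in Step 3 hold with a margin independent of $h$ and $\nu$. By (3.7), both sets $\mathcal K^\pm$ remain invariant under all sufficiently small $L^\infty$ perturbations of $f$ and $y_\Omega$. Two solutions a fixed distance apart therefore exist for an open set of data.

**Remark 4.5 (unconstrained problems).** Without constraints, and with controls in $\mathbb V$, every pair is uniquely solvable when $\vartheta>\tau/(2\kappa)$. Indeed, suppose that $y=Gu$ and $\tilde Gy=-\vartheta u$. Applying the first inequality in (3.2) to both schemes gives
$$(\kappa\vartheta-\tfrac\tau2)\big(\|y\|^2+\vartheta\|u\|^2\big)\le0.$$
Thus the nonuniqueness in Theorem 4.2 has no counterpart for that linear system.

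**Remark 4.6 (a posteriori estimation).** The proof of the guaranteed upper bound in [1, §4.1] does not use uniqueness of the discrete solution. The bound therefore holds for each solution of (4.1). A stopping criterion based on it, with a small tolerance, rejects $u_h^\pm$.

## 5. An explicit example

The SUPG–CIP method tested in [1, §6] uses $\tau_K=h_K/2$ for the state, when $|\mathbf b|=1$ and the mesh Péclet number exceeds one. It uses $\tau_\gamma=h_\gamma^2/12$ for the adjoint.

Take the defect from Step 1 of the proof of Theorem 3.6, with $s=3/4$. Then $\mathscr T_h$ is obtained from a mesh of congruent right triangles by moving every second vertex on $x_1=0$ by $3h/4$, alternately up and down. Formulas (3.17)–(3.19) give the following values, rounded to four decimals.

| Scheme | $e_1$ | $e_2$ | $e_3$ | $e_4$ | $\det\mathsf K$ | Transmission |
|---|---|---|---|---|---|---|
| SUPG, $c=1/2$ | 0.8540 | 0.7911 | 3.3284 | 0 | 3.4702 | $0.2429$ |
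| CIP, $c=1/12$ | 0.9193 | 1.5983 | 12.1896 | 0.4479 | 12.9479 | $-0.0890$ |

Hence $r\tilde r<-0.02$, and Theorem 4.2 applies whenever
$$\kappa\ge1\qquad\text{and}\qquad\vartheta\kappa^2\le4\cdot10^{-6}.$$
The same holds if the two schemes are exchanged, or if GLS replaces SUPG.

The experiments in [1] use regularization parameter $1$ and $\kappa\in\{1,10\}$. For these values, Theorem 4.1 proves the uniqueness assumed there, on every mesh with $\kappa\tau\le1$.
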